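\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,array,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\LOO}{\mathcal O}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}{\mathbf 1}
\numberwithin{equation}{section}
\title{A Short Proof of the Oracle--Regret Tradeoff for\\ Projection-Free Online Convex Optimization}
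\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Aggarwal's theorem on online convex optimization with a linear optimization oracle. With $G$-Lipschitz losses, diameter $D$, at most $Q$ calls overall and at most $B$ in any round, the theorem says that the dimension-free minimax regret has order $GD\max\{\sqrt T,Tq^{-1/4}\}$, where $q=1+\min\{Q,BT\}$. Our lower bound is a first-moment count on a fixed polytope. It applies to all randomized learners, uses no concentration inequality or rotation, and yields both terms of the rate from one construction. Our upper bound telescopes a sum of two squared distances. It meets both budgets without a stopping test, interleaved copies, or a comparison with exactly projected iterates. The constants in the theorem improve from $1/100$ and $6$ to $1/10$ and $4$.
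\end{abstract}

\section{Introduction}\label{sec:intro}
A learner that can project onto its feasible set can keep its regret against convex Lipschitz losses at order $\sqrt T$ \citep{zinkevich2003}. A learner that can only minimize one linear function over the set per round can achieve order $T^{3/4}$ \citep{hazan2012}. \citet{aggarwal2026} determined the whole tradeoff for learners that know the set only through an inscribed ball, a diameter bound, and such a linear oracle. If $Q$ calls are allowed overall and $B$ in each round, the minimax regret over all finite dimensions is
\begin{equation}\label{eq:intro-rate}
 \Theta\bigl(GD\,\Psi(T,q)\bigr),\qquad
 \Psi(T,q)=\max\{\sqrt T,\;Tq^{-1/4}\},\qquad q=1+\min\{Q,BT\}.
\end{equation}
We reprove this theorem in the same model and for the same range of parameters. The only tools are expansion of squares, Cauchy--Schwarz, linearity of expectation, and Jensen's inequality.

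\paragraph{Technical novelty: a lower bound from one count.}
The original proof divides time into phases and draws a random sign vector for each. It shows by a conditional Hoeffding bound and a union bound that all earlier replies correlate weakly with that vector. It then splits each action into an old and a new part, sorts phases by their number of calls, and introduces a second body for the $\sqrt T$ term. We keep the phases but draw a random \emph{coordinate} for each. A reply either covers that coordinate or does not, so its usefulness is all or nothing. With $m$ phases, a learner that knows $N$ points covering the current coordinate has loss at least $(1+N/m)^{-1/2}$. This function is convex in $N$, so it suffices to bound the mean of $N$. The $\sqrt T$ term is the case of one-round phases.

\paragraph{Technical novelty: an upper bound from one cancellation.}
The original algorithm runs an inner Frank--Wolfe solver until a gap test succeeds, and interleaves two copies of itself to spread the calls over rounds. Our learner keeps a feasible point $x$ and an unconstrained point $y$, and each call moves both once. For a comparator $u$, the terms involving $u$ cancel in the bound on the change of $\norm{y-u}^2+\norm{x-y}^2$. Since this accounts for each call separately, no subproblem has to be finished. The calls can be spread evenly in time, which enforces the per-round cap.

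\paragraph{Contributions.}
\begin{enumerate}
 \item Theorem~\ref{thm:joint} is Theorem~4.1 of \citet{aggarwal2026} with better constants. The characterization is Aggarwal's, and our contribution is the proof.
 \item Lemma~\ref{lem:step} and Proposition~\ref{prop:upper} give the upper bound through a single potential.
 \item Lemma~\ref{lem:cover} and Proposition~\ref{prop:lower} give the counting lower bound. They use a known feasibility argument, which we prove in Lemma~\ref{lem:hull}.
\end{enumerate}

\section{Related work}\label{sec:related}
\paragraph{Joint oracle budgets.}
The closest work is \citet{aggarwal2026}, and our lower bound takes two ideas from it. The first is that feasibility on all consistent bodies confines even a randomized learner to the hull of the points it knows. The second is to run about $\sqrt q$ phases on a body with a shared simplex factor, whose norm penalizes combinations of few replies. That penalty goes back to offline lower bounds \citep{jaggi2013,lan2013}. We replace the cube factor by sparse indicator vectors and use distances to affine subspaces as losses. These two changes reduce the analysis to a count.

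\paragraph{Strict per-round budgets.}
\citet{sinha2026} proves an $\Omega(T^{3/4}B^{-1/4})$ lower bound for deterministic learners. The proof uses a deterministic hull lemma, a path specified by a tridiagonal Gram matrix, and a resisting rotation. \citet{weibel2026b} obtain this order for randomized learners by hiding a chain in a random frame, in dimension of order $(BT)^{7/2}$. They also give a matching multi-step online Frank--Wolfe method. Both lower bounds hold for linear losses, which is more than \eqref{eq:intro-rate} asserts and more than we prove. Both are stated for per-round budgets, and for unrestricted queries the witnessing body depends on the learner.

\paragraph{Upper-bound ingredients.}
Blocking, the pairing of a feasible with an infeasible iterate, and the step that pulls the latter toward the former all appear in \citet{garber2022}, where the pair is updated by nested loops with stopping rules. Unconstrained auxiliary sequences are also used offline \citep{thekumparampil2020,asgari2022}. Our update of the feasible point is a step of \citet{frank1956} with exact line search. \citet{weibel2026a} analyze online Frank--Wolfe by a potential that tracks the follow-the-regularized-leader iterates and was found by semidefinite programming; \citet{weibel2026b} adapt that proof to several calls per round. Our potential involves only the learner's two points and the comparator. Table~\ref{tab:comparison} compares the arguments.

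\begin{table}[tbp]
\centering
\caption{Proofs of the fourth-root oracle rate and their main ingredients.}\label{tab:comparison}
\small\setlength{\tabcolsep}{4pt}\renewcommand{\arraystretch}{1.15}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.15\linewidth}>{\raggedright\arraybackslash}p{.14\linewidth}>{\raggedright\arraybackslash}p{.35\linewidth}>{\raggedright\arraybackslash}p{.29\linewidth}@{}}
\toprule
\textbf{Work} & \textbf{Budget; learners} & \textbf{Lower bound} & \textbf{Upper bound}\\
\midrule
\citet{sinha2026} & Per-round; deterministic & Hull lemma, inverse Gram estimate, resisting rotation & Cited for one call per round\\
\addlinespace
\citet{weibel2026b} & Per-round; randomized & Recursion along a chain, random rotation, coupling with an idealized oracle & Potential adapted from \citet{weibel2026a}\\
\addlinespace
\citet{aggarwal2026} & Joint; randomized & Hull lemma, Hoeffding and union bounds, two classes of phases, two bodies & Inner solver with a gap test, blocks, two interleaved copies\\
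\midrule
This paper & Joint; randomized & Hull lemma, one expected count, Jensen's inequality & Two squared distances, blocks\\
\bottomrule
\end{tabular}
\end{table}

\section{System model and preliminaries}\label{sec:model}
\subsection{Protocol and oracle access}
We use the model of \citet{aggarwal2026}. The learner's data are a finite-dimensional Euclidean space $E$, a horizon $T\ge1$, numbers $G,D>0$, budgets $Q\in\{0,1,\ldots\}$ and $B\in\{1,2,\ldots\}\cup\{\infty\}$, and a ball $C\subset E$ with center $c$ and positive radius. A \emph{consistent instance} is a compact convex set $K\supseteq C$ with $\diam K\le D$, together with a fixed measurable map $\LOO:E\to K$ such that $\LOO(a)$ minimizes $\ip a\cdot$ over $K$.

In round $t$ the learner plays $x_t$ and is then shown a convex $G$-Lipschitz function $f_t:E\to\R$ in full. It may call $\LOO$ in any direction, before playing or after seeing the loss, and it has no other access to $K$. Its queries and actions are measurable functions of its past observations and of a random seed drawn at the start. Its regret is
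\[
 \Reg_T=\sum_{t=1}^Tf_t(x_t)-\min_{u\in K}\sum_{t=1}^Tf_t(u).
\]

\begin{definition}[Admissibility]
A learner is admissible if, for each consistent instance and each loss sequence, the following hold almost surely: all its actions lie in $K$, it makes at most $Q$ calls overall, and it makes at most $B$ calls in each round. Calls before the first action belong to round one.
\end{definition}

\subsection{Minimax regret and notation}
The value $\mathcal R(T,Q,B;G,D)$ is the infimum over admissible learners of the supremum of $\E\Reg_T$ over finite dimensions, balls, consistent instances, and loss sequences fixed in advance. Throughout, $q$ and $\Psi=\Psi(T,q)$ are as in \eqref{eq:intro-rate}. Thus an admissible learner makes at most $q-1$ calls, and $\Psi^2=\max\{T,T^2/\sqrt q\}$. We write $[n]=\{1,\ldots,n\}$, $e_k$ for the standard basis vectors of $\R^n$, and $\one_A$ for the indicator vector of $A\subseteq[n]$. All norms are Euclidean.

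\section{Minimax regret under both oracle budgets}\label{sec:joint}
\begin{theorem}[Joint-budget tradeoff]\label{thm:joint}
For all $T,Q,B,G,D$ as above,
\[
 \frac{GD}{10}\,\Psi(T,q)\le\mathcal R(T,Q,B;G,D)\le4GD\,\Psi(T,q).
\]
A deterministic learner using one subgradient per round achieves the upper bound on every realized loss sequence, adaptive or not. The lower bound holds on a body, ball, and exact oracle that depend only on $T,q,G,D$. On that instance, each admissible learner has a deterministic oblivious loss sequence witnessing the bound.
\end{theorem}

\begin{remark}[Scope]
This contains every assertion of Theorem~4.1 in \citet{aggarwal2026}. That paper also has a separate theorem on smooth losses, which we do not treat. Its hard instances are smaller than ours: for $q\le T^2$ they have dimension $O(\sqrt q\log(2q))$ and an explicit inscribed radius, whereas ours have dimension $800q$. The value $\mathcal R$ ranges over all dimensions and balls, so this does not affect the theorem.
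\end{remark}

\subsection{Achievability: two points and one potential}\label{sec:upper}
We first analyze a single call, then sum over blocks of rounds, and finally choose the spacing of the calls.

\paragraph{One oracle step.}
Fix $0<\gamma\le1$. An \emph{oracle step} replaces a pair $(x,y)\in K\times E$ by $(x^+,y^+)$, where
\begin{equation}\label{eq:step}
 v=\LOO(x-y),\qquad y^+=\frac{y+\gamma x}{1+\gamma},\qquad
 x^+=\text{the point of the segment $[x,v]$ nearest to $y^+$}.
\end{equation}
It uses one call, and $x^+\in K$ by convexity. For a comparator $u\in K$, define
\[
 \Phi(x,y)=\norm{y-u}^2+\norm{x-y}^2 .
\]

\begin{lemma}[Effect of one call]\label{lem:step}
An oracle step satisfies $\norm{x^+-y^+}\le\norm{x-y}$ and
\[
 \Phi(x^+,y^+)\le\Phi(x,y)-4\gamma\norm{x^+-y^+}^2+\gamma^2D^2 .
\]
\end{lemma}
\begin{proof}
Put $d=x-y^+$, so that $x-y=(1+\gamma)d$ and $y=y^+-\gamma d$. Since $x$ lies on the segment, $\norm{x^+-y^+}\le\norm d\le\norm{x-y}$. The oracle guarantees $\ip dv\le\ip du$. Expanding $\norm{y^+-u-\gamma d}^2$, and comparing $x^+$ with the point $x+\gamma(v-x)$ of the segment, we get
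\begin{align*}
 \norm{y^+-u}^2&\le\norm{y-u}^2+2\gamma\ip d{y^+-u},\\
 \norm{x^+-y^+}^2&\le\norm{d+\gamma(v-x)}^2\le\norm d^2+2\gamma\ip d{u-x}+\gamma^2D^2 .
\end{align*}
The two inner-product terms add up to $-2\gamma\norm d^2$. Also $\norm d^2\le\norm{x-y}^2-2\gamma\norm d^2$. Hence $\Phi(x^+,y^+)\le\Phi(x,y)-4\gamma\norm d^2+\gamma^2D^2$, and $\norm d\ge\norm{x^+-y^+}$ finishes the proof.
\end{proof}

\paragraph{Evenly spaced calls.}
Algorithm~\ref{alg:main} takes $b$ oracle steps every $L$ rounds and applies the subgradients to $y$ alone.

\begin{algorithm}[htbp]
\caption{Two-point online gradient method}\label{alg:main}
\KwIn{Integers $L,b\ge1$; step sizes $\eta>0$ and $0<\gamma\le1$}
Cut the horizon into consecutive blocks of $L$ rounds, the last possibly shorter\;
$x\gets c$; $y\gets c$\;
\For{$t=1,\ldots,T$}{
 If $t>1$ and round $t$ opens a block, apply \eqref{eq:step} to $(x,y)$ $b$ times\;
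 Play $x$, take $g_t\in\partial f_t(x)$, and set $y\gets y-\eta g_t$\;
}
\end{algorithm}

\begin{proposition}[Pathwise regret bound]\label{prop:upper}
Algorithm~\ref{alg:main} plays in $K$, makes $H=b(\lceil T/L\rceil-1)$ calls, and on every loss sequence satisfies
\begin{equation}\label{eq:upper}
 2\eta\Reg_T\le(1+H\gamma^2)D^2+\eta^2G^2LT\Bigl(2+\frac1{b\gamma}\Bigr).
\end{equation}
\end{proposition}
\begin{proof}
Feasibility and the call count are immediate. Consider one block. Let $(x,y)$ be the pair at its first action, let $r=\norm{x-y}$, and let $g$ be the sum of its subgradients. The action is $x$ throughout the block, so by convexity the block's regret against $u$ is at most $\ip g{x-u}$.

Oracle steps never increase the distance between the two points, so each of the block's $b$ steps ends at distance at least $r$. By Lemma~\ref{lem:step}, together they change $\Phi$ by at most $-4b\gamma r^2$, plus $\gamma^2D^2$ per call. This also holds for the first block, which has no calls and $r=0$. The subgradient updates then change $\Phi$ by exactly
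\[
 \Phi(x,y-\eta g)-\Phi(x,y)=-2\eta\ip g{x-u}+4\eta\ip g{x-y}+2\eta^2\norm g^2 .
\]
Since $4\eta\norm gr-4b\gamma r^2\le\eta^2\norm g^2/(b\gamma)$, the total change over the block is at most
\[
 -2\eta\ip g{x-u}+\eta^2\norm g^2\Bigl(2+\frac1{b\gamma}\Bigr),
\]
plus $\gamma^2D^2$ per call. Now sum over blocks. The potential starts at $\norm{c-u}^2\le D^2$ and stays nonnegative. A block of $s\le L$ rounds has $\norm g^2\le G^2Ls$, so these squared norms sum to at most $G^2LT$. As $u\in K$ was arbitrary, \eqref{eq:upper} follows.
\end{proof}

\paragraph{Parameter choice.}
If $q\le T$, take $L=\lceil T/q\rceil\le2T/q$ and $b=1$; there are then at most $q$ blocks. If $q>T$, take $L=1$ and $b=\lfloor(q-1)/T\rfloor\ge1$; then $bT\le q-1\le BT$ and $q\le(b+1)T\le2bT$. In both cases
\[
 H\le q-1\le Q,\qquad b\le B,\qquad LT\le2\Psi^2,\qquad L/b\le2T/q .
\]
The first two inequalities are the two budgets. With $\gamma=q^{-1/2}$ we have $H\gamma^2\le1$ and $LT/(b\gamma)\le2T^2/\sqrt q\le2\Psi^2$. Taking $\eta=D/(G\Psi)$ in \eqref{eq:upper} gives
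\begin{equation}\label{eq:upper-final}
 \Reg_T\le\frac{2D^2+6\eta^2G^2\Psi^2}{2\eta}=4GD\Psi .
\end{equation}

\subsection{Lower bound: known hulls and a covering count}\label{sec:lower}
The first lemma is the feasibility argument of \citet[Lemma~4.6]{aggarwal2026}; see also \citet[Lemma~1]{sinha2026}. We enclose the ball in the hull of a few of the points that generate $K$. Every body in the proof is then a polytope, and one oracle rule serves for all of them.

\begin{lemma}[Actions lie in the known hull]\label{lem:hull}
Let $V_0\subseteq V\subset E$ be finite sets with $C\subseteq\conv V_0$ and $\diam V\le D$. Order $V$, and give $K=\conv V$ the oracle that returns the first minimizer in $V$. For any admissible learner and any fixed loss sequence, almost surely each action is a convex combination of points of $V_0$ and replies received before that action.
\end{lemma}
\begin{proof}
For $V_0\subseteq S\subseteq V$, the body $\conv S$ with the oracle returning the first minimizer in $S$ is a consistent instance. There are finitely many such instances, so almost every seed makes the learner feasible on all of them under the given losses. Fix such a seed and a round $t$. Run the learner on $K$, and let $S$ consist of $V_0$ and the replies preceding $x_t$. A first minimizer in $V$ that belongs to $S$ is also the first minimizer in $S$. The run on $\conv S$ is therefore identical up to and including the choice of $x_t$, and so $x_t\in\conv S$.
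\end{proof}

\paragraph{The body and the losses.}
Set $m=\min\{T,\lfloor\sqrt q\rfloor\}$ and $n=400q$. In $E=\R^n\times\R^n$, with points written $(z,w)$, define
\begin{align*}
 V&=\{0\}\cup\bigl\{(\one_A,\sqrt m\,e_k):A\subseteq[n],\ |A|\le m,\ k\in[n]\bigr\},\\
 V_0&=\{0\}\cup\bigl\{(0,\sqrt m\,e_k),\ (e_k,\sqrt m\,e_k):k\in[n]\bigr\}\subseteq V .
\end{align*}
Let $K=\conv V$, with the oracle of Lemma~\ref{lem:hull}. Each of the two components contributes at most $2m$ to a squared distance in $V$, so $\diam K\le2\sqrt m$. The nonzero points of $V_0$ form a basis of $E$, so $\conv V_0$ contains a ball, which we take as $C$. For $i\in[n]$, let
\[
 h_i(z,w)=\sqrt{(1-z_i)^2+\norm w^2}.
\]
This is the distance to an affine subspace of $E$, hence convex and $1$-Lipschitz.

Say that a point $(z,w)\in V$ \emph{covers} $i$ if $z_i=1$. Each point of $V$ covers at most $m$ indices, and each index is covered by exactly one point of $V_0$. To make $h_i$ small, one must average many points that cover $i$.

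\begin{lemma}[Few covering points force a large loss]\label{lem:cover}
If at most $N$ points of $S\subseteq V$ cover $i$, then $h_i\ge(1+N/m)^{-1/2}$ on $\conv S$.
\end{lemma}
\begin{proof}
Let $J$ be the set of $k$ such that some $(\one_A,\sqrt m\,e_k)\in S$ covers $i$, so $|J|\le N$. The linear inequality $z_i\le m^{-1/2}\sum_{k\in J}w_k$ holds on $S$: at a point covering $i$ both sides equal $1$, and elsewhere $z_i=0$ and $w\ge0$. It therefore holds on $\conv S$, where Cauchy--Schwarz gives
\[
 1\le(1-z_i)+\frac1{\sqrt m}\sum_{k\in J}w_k\le\sqrt{1+N/m}\;h_i(z,w).\qedhere
\]
\end{proof}

Draw $i_1,\ldots,i_m$ uniformly from $[n]$, independently of each other and of the learner's seed. Let $\ell=\lfloor T/m\rfloor$, and cut the first $m\ell\ge T/2$ rounds into $m$ phases of $\ell$ rounds. The loss is $h_{i_j}$ throughout phase $j$, and zero after the last phase.

\begin{proposition}[Fixed-body lower bound]\label{prop:lower}
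Let $G=1$ and $D=2\sqrt m$. On this instance every admissible learner has $\E\Reg_T\ge T/5$, where the expectation is over the seed and the indices.
\end{proposition}
\begin{proof}
\textbf{The comparator.}
Let $A=\{i_1,\ldots,i_m\}$, and let $u\in K$ be the average of $(\one_A,\sqrt m\,e_k)$ over $k\in[n]$. In every phase, $h_{i_j}(u)=\sqrt{m/n}\le1/20$.

\medskip\noindent\textbf{The count.}
Let $S_j$ consist of $V_0$ and all replies received before the last action of phase $j$. Let $N_j$ be the number of points of $S_j$ that cover $i_j$. These points have three sources.
\begin{enumerate}
 \item The set $V_0$ contributes one.
 \item The replies received before the first loss of phase $j$ is shown are determined by the seed and $i_1,\ldots,i_{j-1}$, so they are independent of $i_j$. There are fewer than $q$ of them, and each covers at most $m$ of the $n$ indices. They contribute at most $qm/n=m/400$ in expectation.
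 \item The remaining replies come from calls made after that loss is shown and before the last action of the phase. Let $Q_j$ be the number of these calls.
\end{enumerate}
We claim that $\sum_jQ_j\le2m^2$. If $m=T$, the only action of each phase precedes its loss, so every $Q_j$ is zero. Otherwise $m=\lfloor\sqrt q\rfloor$, and since no call is counted twice, $\sum_jQ_j\le q-1\le m^2+2m-1\le2m^2$. Consequently
\begin{equation}\label{eq:count}
 \bar N:=\frac1m\sum_{j=1}^m\E N_j\le1+\frac m{400}+2m\le3.01\,m .
\end{equation}

\medskip\noindent\textbf{The learner's loss.}
Apply Lemma~\ref{lem:hull} to each of the finitely many loss sequences. Almost surely, every action of phase $j$ lies in $\conv S_j$, so by Lemma~\ref{lem:cover} its loss is at least $(1+N_j/m)^{-1/2}$. This expression is convex and decreasing in $N_j$. Jensen's inequality, over the randomness and a uniformly chosen phase, gives
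\[
 \E\Reg_T\ge m\ell\left(\frac1{\sqrt{1+\bar N/m}}-\frac1{20}\right)
 \ge\frac T2\left(\frac1{\sqrt{4.01}}-\frac1{20}\right)\ge\frac T5 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
The upper bound is \eqref{eq:upper-final}. For the lower bound with general $G$ and $D$, put $s=D/(2\sqrt m)$, dilate $V$, $V_0$, and $C$ by $s$, and use the $G$-Lipschitz losses $x\mapsto Gs\,h_i(x/s)$. Every loss value in the preceding proof is multiplied by $Gs$. Since $m\le\min\{T,\sqrt q\}$,
\[
 \E\Reg_T\ge\frac{GsT}5=\frac{GD}{10}\cdot\frac T{\sqrt m}\ge\frac{GD}{10}\,\Psi(T,q).
\]
The left side is an average over $n^m$ deterministic loss sequences, so one of them satisfies the bound in expectation over the seed alone. The body, ball, and oracle were defined without reference to the learner.
\end{proof}

\subsection{Consequences and comparison with previous bounds}\label{sec:consequences}
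With $B=\infty$, Theorem~\ref{thm:joint} gives the total-budget rate $\Theta(GD\,\Psi(T,Q+1))$. With $Q=BT$, it gives the per-round rate $\Theta(GD\max\{\sqrt T,T^{3/4}B^{-1/4}\})$. Each half of the proof also yields a refinement.

\begin{corollary}[One call per round]\label{cor:one-call}
With at most one call per round, a deterministic learner achieves $\Reg_T\le GD\sqrt{2T^{3/2}+4T}$.
\end{corollary}
\begin{proof}
In \eqref{eq:upper}, take $L=b=1$, $\gamma=T^{-1/2}$, and $\eta=(D/G)\sqrt{2/(T^{3/2}+2T)}$.
\end{proof}
The coefficient of $GDT^{3/4}$ tends to $\sqrt2$. The coefficient proved for online Frank--Wolfe by \citet[Theorem~3.1]{weibel2026a} is $4/3^{3/4}\approx1.755$.

\begin{corollary}[High probability]\label{cor:hp}
Let $0<\delta<1$, and use the scaled construction with $n=\max\{400q,\lceil qm^2/\delta\rceil\}$. Every admissible learner then has $\Reg_T\ge GD\,\Psi(T,q)/10$ with probability at least $1-\delta$ over the seed and the indices.
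\end{corollary}
\begin{proof}
Summed over all phases, the second source in the proof of Proposition~\ref{prop:lower} has expected size at most $qm^2/n\le\delta$. With probability at least $1-\delta$ it is empty in every phase, and then $\frac1m\sum_jN_j\le3m$. Jensen's inequality over the phases alone gives $\Reg_T\ge\frac T2(\frac12-\frac1{20})\ge\frac T5$ before scaling.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The joint-budget tradeoff follows from two elementary estimates. One bounds the effect of a single oracle call on a sum of two squared distances. The other bounds the loss of an action by the number of known points that cover a random coordinate. Telescoping the first and averaging the second determine the minimax regret within a factor of $40$, for every horizon and every pair of budgets.

\end{document}
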